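\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,esint,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\argmin{\mathop{\rm argmin}}
\def\dist{\mathop{\rm dist}\nolimits}
\def\O{\Omega}
\def\G{\Gamma}
\def\R{\mathbb{R}}
\def\LT{{L_2(\O)}}
\def\LTG{{L_2(\G)}}
\def\HOne{{H^1(\O)}}
\def\cT{\mathcal{T}}
\def\cM{\mathcal{M}}
\def\cK{\mathcal{K}}
\def\cG{\mathcal{G}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}

\title[Calibrating the Fine Mesh for Neumann Boundary Control]
{Calibrating the Fine Mesh for Elliptic Neumann Boundary Control
Problems with Rough Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask how many instances of a control constrained elliptic Neumann
boundary control problem with measurable symmetric coefficients must be
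solved accurately on a $P_1$ mesh before that mesh can be trusted for all
data. On a convex domain in three dimensions, no single instance fixed in
advance is enough. In dimensions $d=2,3$, one instance with a random target
is enough with high probability: an energy error of order $H^{1+d/2}$ in its
adjoint state guarantees an error of order $H$ for all data, apart from the
error due to the control mesh. The exponent $1+d/2$ is optimal for bounded
test data and general shape regular meshes when the contrast exceeds
$2d/(d-1)$. Without randomness, $10$ instances ($d=2$) or $56$ instances
($d=3$) with monomial sources are enough for every coefficient. The worst
case error is then bounded by a power of their errors, with a nonexplicit
exponent that depends on the ellipticity bounds.
\end{abstract}
\maketitle

\section{Introduction}
Consider a bounded Lipschitz polyhedral domain $\O\subset\R^d$ ($d=2,3$)
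with boundary $\G$. For $0<\alpha\leq\beta$, let $\cM$ be the class of
measurable symmetric matrix functions $A$ whose eigenvalues lie in
$[\alpha,\beta]$. We fix $\gamma\in(0,1]$ and a nonnegative
$\kappa\in L_\infty(\O)\setminus\{0\}$, and for $A\in\cM$ we put
\begin{equation*}
 a(y,z)=\int_\O (A\nabla y\cdot\nabla z+\kappa yz)\,dx,
 \qquad \|z\|_a=a(z,z)^{1/2}.
\end{equation*}
The norm $\|\cdot\|_a$ is equivalent to $\|\cdot\|_\HOne$, uniformly over
$\cM$.

A {\em data set} is a quadruple $D=(f,y_d,\phi_1,\phi_2)$ with a source
$f\in\LT$, a target $y_d\in\LT$ and bounds $\phi_1\leq\phi_2$ in
$H^{1/2}(\G)$. We write $|D|$ for the sum of the four norms. The associated
control problem is
\begin{equation}\label{eq:LQ}
 (\bar y,\bar u)=\argmin\frac12\big[\|y-y_d\|_\LT^2+\gamma\|u\|_\LTG^2\big],
\end{equation}
where the minimum is over all $(y,u)\in\HOne\times\LTG$ that satisfy
$\phi_1\leq u\leq\phi_2$ and
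\begin{equation}\label{eq:State}
 a(y,z)=\int_\O fz\,dx+\int_\G uz\,ds\qquad\forall\,z\in\HOne.
\end{equation}

Brenner and Sung \cite{BS} analyzed a discretization of this problem by the
multiscale method of \cite{HM}, with a coarse mesh $\cT_H$ and a control
mesh $\cT_\rho$. They bounded its error by $O(H+\rho^{1/2})$ plus a multiple
of the error of the standard $P_1$ method on the underlying fine mesh
$\cT_h$. The latter error can decay arbitrarily slowly (cf.\ \cite{BO}), so
$\cT_h$ has to be found by experiment. The proposal in \cite{BS} is to find
an acceptable fine mesh first and then to use the multiscale method, which
pays off when the problem is solved for many sources.

The two errors compared in \cite{BS} belong to the same data set, while the
fine mesh is accepted on the evidence of a few data sets and then used for
others. This leads to the question of this paper: {\em how many data sets
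must be tested before the fine mesh can be trusted for all of them?}
We give three answers in terms of a quantity $\eta_h$, defined in
\eqref{eq:eta}, which is equivalent to the worst case fine mesh error up to
$O(\rho^{1/2})$.
\begin{enumerate}[(i)]
\item One fixed data set is not enough if $d=3$, $\O$ is convex and
$\alpha<\beta$. For every $D$ there is an $A\in\cM$ for which the error is
$O(h+\rho^{1/2})$, although the convergence for another source is
arbitrarily slow along a prescribed sequence of meshes
(Theorem~\ref{thm:One}).
\item One data set with a random target is enough. If $\cT_H$ is
quasi-uniform, then a given fine mesh with $\eta_h>CH$ produces an adjoint
energy error below $\delta H^{1+d/2}$ with probability at most $\delta$
(Theorem~\ref{thm:Random}). The constant is explicit and independent of
$\beta$. If $\beta/\alpha>2d/(d-1)$ and graded fine meshes are allowed, no
test with uniformly bounded data can use a threshold of larger order
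(Theorem~\ref{thm:Sharp}).
\item Any data sets whose sources are the monomials of degree at most $2d-1$
are enough for all $A\in\cM$ at once. If their state and control errors in
$L_2$ are at most $\epsilon$, then $\eta_h\leq C\epsilon^\theta$
(Theorem~\ref{thm:Poly}). The number of tests, $10$ or $56$, depends neither
on the tolerance nor on the contrast $\beta/\alpha$. The exponent $\theta>0$
depends on $\O$, $\kappa$, $\alpha$ and $\beta$ and is not explicit.
\end{enumerate}

It is known that $\eta_h\to0$ for each fixed $A$ (cf.\ \cite{SW}). For the
Laplacian, computable bounds are obtained in \cite{LO} from an eigenvalue
problem over all piecewise constant sources. For rough coefficients, the
spaces in \cite{BL,BeO,HM} approximate all solutions, but they are built
from a number of problems that grows with the accuracy. The closest
precedent for (iii) is the work of Owhadi and Zhang \cite{OZ} (see also the
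methods with limited global information in \cite{EH}). They showed that the
$d$ harmonic coordinates $F$ describe the fine structure of all solutions,
provided that $(\nabla F)^tA\nabla F$ satisfies a stability condition, which
is of Cordes type for $d=3$. That condition does not follow from
ellipticity. Indeed, in three dimensions no finite set of Dirichlet data
prevents the solutions from having critical points (cf.\ \cite{ABD}).
Our results assume only $A\in\cM$.

Estimating the norm of a linear operator by random vectors goes back to
Dixon \cite{Dixon}, and it is used for multiscale problems in \cite{BuS}.
In (ii) the tested function depends nonlinearly on the random target because
of the control constraints. The proof of (iii) borrows the compactness
method from homogenization theory \cite{AL}, the comparison of Gram
determinants across scales from the study of harmonic functions of
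polynomial growth \cite{Li}, and the partition of unity method \cite{MB}.

Section~\ref{sec:Prelim} collects what we need about the continuous and
discrete problems. Sections~\ref{sec:One}, \ref{sec:Random} and
\ref{sec:Poly} treat (i), (ii) and (iii) and can be read independently.
Section~\ref{sec:Conclusions} lists some questions that remain open.

Unless stated otherwise, the positive constants $c$ and $C$ may depend on
$\O$, $\kappa$, $\alpha$, $\beta$, $\gamma$, a bound $M$ for the data and
the shape regularity of the meshes. They do not depend on the mesh sizes or
on the choice of $A$ in $\cM$.

\section{The Continuous and Discrete Problems}\label{sec:Prelim}
\subsection{The Continuous Problem}
Define the compact operators $G:\LT\to\HOne$ and $S:\LTG\to\HOne$ by
\begin{equation*}
 a(Gg,z)=\int_\O gz\,dx,\qquad a(Su,z)=\int_\G uz\,ds
 \qquad\forall\,z\in\HOne.
\end{equation*}
The solution of \eqref{eq:LQ} and the adjoint state $\bar p$ are
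characterized by (cf.\ \cite{Tr})
\begin{equation}\label{eq:KKT}
 \bar y=Gf+S\bar u,\qquad \bar p=G(\bar y-y_d),\qquad
 \bar u=\max\big(\phi_1,\min(\phi_2,-\bar p/\gamma)\big).
\end{equation}
In particular $\bar u\in H^{1/2}(\G)$, and
$\|\bar u\|_\LTG+\|\bar y\|_a+\|\bar p\|_a\leq C$ if $|D|\leq M$.

Let $\|S\|$ be the norm of $S$ as an operator into $\LT$, and let
\begin{equation*}
 \nu=\gamma/(\gamma+\|S\|^2).
\end{equation*}
This number has a positive lower bound that depends only on $\O$, $\kappa$,
$\alpha$ and $\gamma$. For fixed $A$, $\phi_1$ and $\phi_2$, the optimal
control depends only on $w=y_d-Gf$.

\begin{lemma}\label{lem:Contraction}
If $\bar u$ and $\bar u'$ are the optimal controls for $w$ and $w'$, then
\begin{equation*}
 \|S(\bar u-\bar u')\|_\LT\leq(1-\nu)\|w-w'\|_\LT,\qquad
 \|\bar u-\bar u'\|_\LTG\leq\gamma^{-1/2}\|w-w'\|_\LT.
\end{equation*}
\end{lemma}
\begin{proof}
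The control $\bar u$ minimizes $\|Su-w\|_\LT^2+\gamma\|u\|_\LTG^2$ over a
convex set. Adding the variational inequalities for $\bar u$ and $\bar u'$,
we obtain for $v=\bar u-\bar u'$
\begin{equation*}
 \|Sv\|_\LT^2+\gamma\|v\|_\LTG^2\leq\|w-w'\|_\LT\|Sv\|_\LT.
\end{equation*}
Both estimates follow, since $\|Sv\|_\LT\leq\|S\|\|v\|_\LTG$.
\end{proof}

\subsection{The Discrete Problem}
Let $\cT_h$ and $\cT_\rho$ be shape regular triangulations of $\O$ and $\G$
with maximal diameters $h$ and $\rho$. We write $V_h$ for the $P_1$ space on
$\cT_h$ and $R_h$ for the $a(\cdot,\cdot)$-orthogonal projection onto $V_h$.
As in \cite[Section~6.1]{BS}, the pair $(\bar y_{h,\rho},\bar u_{h,\rho})$
minimizes the functional in \eqref{eq:LQ} subject to $y=R_h(Gf+Su)$. Here
$u$ is constant on each element of $\cT_\rho$ and lies between the means of
$\phi_1$ and $\phi_2$ on that element. We put
$\bar p_{h,\rho}=R_hG(\bar y_{h,\rho}-y_d)$ and
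\begin{align*}
 \epsilon_{h,\rho}(D)&=\|\bar y-\bar y_{h,\rho}\|_\LT
   +\|\bar u-\bar u_{h,\rho}\|_\LTG,\\
 e_{h,\rho}(D)&=\epsilon_{h,\rho}(D)+\|\bar p-\bar p_{h,\rho}\|_a.
\end{align*}
It is proved in \cite[Section~6.1]{BS} that, for $|D|\leq M$,
\begin{equation}\label{eq:BS}
 e_{h,\rho}(D)\leq C\big(\|\bar y-R_h\bar y\|_\LT+\|\bar p-R_h\bar p\|_a
 +\rho^{1/2}\big).
\end{equation}
The worst case is governed by
\begin{equation}\label{eq:eta}
 \eta_h=\sup_{\|g\|_\LT\leq1}\|Gg-R_hGg\|_a.
\end{equation}

\begin{lemma}\label{lem:Worst}
We have
\begin{equation*}
 \sup_{|D|\leq M}e_{h,\rho}(D)\leq C(\eta_h+\rho^{1/2})
 \qquad\text{and}\qquad
 \sup_{|D|\leq1}e_{h,\rho}(D)\geq\eta_h\geq ch.
\end{equation*}
\end{lemma}
\begin{proof}
The Aubin-Nitsche argument gives
\begin{equation}\label{eq:Duality}
 \|\zeta-R_h\zeta\|_\LT\leq\eta_h\|\zeta\|_a\qquad\forall\,\zeta\in\HOne.
\end{equation}
The upper bound follows from \eqref{eq:KKT}--\eqref{eq:Duality}. For
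$D=(0,-g,0,0)$ we have $\bar p=Gg$, which gives the lower bound $\eta_h$.

Finally let $T\in\cT_h$ have diameter $h$, and let $b_T$ be the product of
its barycentric coordinates, extended by zero. For $\zeta=b_Tq$ with $q$
quadratic, the equation $R_h\zeta=0$ amounts to $d+1$ linear conditions, so
it has a solution $\zeta\neq0$. Then \eqref{eq:Duality} and the inverse
estimate $\|\zeta\|_a\leq Ch^{-1}\|\zeta\|_\LT$ imply $\eta_h\geq ch$.
\end{proof}

\begin{remark}\label{rem:MS}\rm
By Lemma~\ref{lem:Worst} and \cite[Theorem~6.4]{BS}, the $L_2$ errors of the
state and the control for the multiscale method are
$O(\eta_h+H+\rho^{1/2})$ for every data set. Each bound for $\eta_h$ below
therefore applies to that method as well.
\end{remark}

\begin{lemma}\label{lem:Energy}
If $|D|\leq M$, then
$\|\bar y-R_h\bar y\|_a\leq C\epsilon_{h,\rho}(D)^{1/3}$.
\end{lemma}
\begin{proof}
Let $\zeta=\bar y-R_h\bar y$. Since
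$R_h\bar y-\bar y_{h,\rho}=R_hS(\bar u-\bar u_{h,\rho})$, we have
$\|\zeta\|_\LT\leq C\epsilon_{h,\rho}(D)$. By \eqref{eq:State} and the
multiplicative trace inequality,
\begin{equation*}
 \|\zeta\|_a^2=a(\bar y,\zeta)=\int_\O f\zeta\,dx+\int_\G\bar u\zeta\,ds
 \leq C\|\zeta\|_\LT^{1/2}\|\zeta\|_a^{1/2}.\qedhere
\end{equation*}
\end{proof}

\section{Failure of Calibration by One Fixed Problem}\label{sec:One}
A single control problem probes $A(x)$ only in the directions
$\nabla\bar y(x)$ and $\nabla\bar p(x)$. In three dimensions one direction
is left over.

\begin{theorem}\label{thm:One}
Let $d=3$, $\O$ be convex and $\alpha<\beta$. Suppose we are given a data
set $D$, uniformly shape regular meshes $\cT_{h_i}$ and $\cT_{\rho_i}$, and
positive numbers $\omega_i\to0$. Then there exist $A\in\cM$ and a data set
$D'$, differing from $D$ only in the source, such that
\begin{equation*}
 e_{h_i,\rho_i}(D)\leq C(h_i+\rho_i^{1/2})\quad\forall\,i
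 \qquad\text{and}\qquad
 \limsup_{i\to\infty}\frac{\epsilon_{h_i,\rho_i}(D')}{\omega_i}=\infty.
\end{equation*}
\end{theorem}
\begin{proof}
Let $(\bar y,\bar u,\bar p)$ solve \eqref{eq:KKT} for $D$ and the matrix
$\alpha I$. Since $\O$ is convex and $\bar u\in H^{1/2}(\G)$, both $\bar y$
and $\bar p$ belong to $H^2(\O)$ (cf.\ \cite[Section~5.1]{BS}). Choose a
measurable unit vector field $\xi$ orthogonal to $\nabla\bar y$ and
$\nabla\bar p$, and let
\begin{equation*}
 A_b=\alpha I+b\,\xi\xi^t,\qquad
 b\in\cB=\{b\in L_1(\O):\,0\leq b\leq b_*\},
\end{equation*}
where $b_*\in(0,\beta-\alpha]$ will be fixed below. The triple
$(\bar y,\bar u,\bar p)$ solves \eqref{eq:KKT} for every $A_b$. Hence the
first assertion follows from \eqref{eq:BS} for every $b\in\cB$.

By Fubini's theorem there is a unit vector $\mathbf e$ with
$\xi\cdot\mathbf e\neq0$ almost everywhere. For a nonzero
$\chi\in C_c^\infty(\O)$ let $w_l=l^{-1}\chi\sin(l\,\mathbf e\cdot x)$.
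By Lemma~\ref{lem:Contraction}, the optimal state for $\alpha I$ and the
source $f-\alpha\Delta w_l+\kappa w_l$ is $\bar y+w_l+o(1)$ in $\HOne$ as
$l\to\infty$. Its derivative along $\xi$ is
$\chi(\xi\cdot\mathbf e)\cos(l\,\mathbf e\cdot x)+o(1)$ in $\LT$, which is
nonzero for large $l$. We fix one such source for $D'$ and write $y_b$ for
the optimal state that belongs to $D'$ and $A_b$.

The map $b\mapsto y_b$ is continuous from $\cB\subset L_1(\O)$ to $\HOne$.
Indeed, if $b_n\to b$, then $(A_{b_n}-A_b)\nabla\zeta\to0$ in $L_2$,
uniformly for $\zeta$ in a compact subset of $\HOne$. So the operators $G$
and $S$ converge in norm, and the optimal controls converge by the strong
convexity of the reduced functionals. We can therefore fix $b_*$ so small
that
\begin{equation}\label{eq:Visible}
 \inf_{b\in\cB}\|\xi\cdot\nabla y_b\|_\LT>0.
\end{equation}

The sets
\begin{equation*}
 F_n=\{b\in\cB:\,\dist_{\HOne}(y_b,V_{h_i})\leq n\,\omega_i^{1/3}
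 \ \text{for all $i$}\}
\end{equation*}
are closed. Moreover $\{y_b:\,b\in F_n\}$ is precompact in $\HOne$, because
it is bounded and arbitrarily close to finite dimensional spaces. Suppose
$F_n$ has an interior point $b_0$ relative to $\cB$. For a small fixed
$t>0$, all the functions
\begin{equation*}
 b_l=(1-t)b_0+\tfrac12tb_*\big(1+\cos(l\,\mathbf e\cdot x)\big),
 \qquad l\geq1,
\end{equation*}
lie in $F_n$, so $y_{b_l}\to y_*$ in $\HOne$ along a subsequence. We test
the state equation of $y_{b_l}$ with $w_l$, now for an arbitrary
$\chi\in C_c^\infty(\O)$. In the limit the Riemann-Lebesgue lemma gives
\begin{equation*}
 \frac{tb_*}4\int_\O\chi\,(\xi\cdot\mathbf e)(\xi\cdot\nabla y_*)\,dx=0.
\end{equation*}
Thus $\xi\cdot\nabla y_*=0$, contrary to \eqref{eq:Visible}. By Baire's
theorem some $b\in\cB$ lies in no $F_n$. For $A=A_b$ the second assertion
follows from Lemma~\ref{lem:Energy}.
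\end{proof}

\section{Calibration by One Random Problem}\label{sec:Random}
\subsection{The Test}
Let $\cT_H$ be a triangulation of $\O$ with maximal diameter $H$, and let
$m_H$ be the smallest volume of its elements. Let $X_T$ ($T\in\cT_H$) be
independent random variables with the density $\cos^2(\pi t/2)$ on $[-1,1]$.
Given a data set $D$, we replace its target by
\begin{equation}\label{eq:RandomTarget}
 y_d+\sum_{T\in\cT_H}X_T\mathbf 1_T
\end{equation}
and keep the source and the bounds.

\begin{theorem}\label{thm:Random}
Fix $A\in\cM$, $D$, $\cT_h$ and $\delta\in(0,1)$, and let $\bar p$ be the
adjoint state for the target \eqref{eq:RandomTarget}. With probability at
least $1-\delta$,
\begin{equation}\label{eq:Random}
 \eta_h\leq\max\Big(\frac{H}{\sqrt{\alpha\nu}},\;
 \frac{2\pi}{\delta\nu\sqrt{m_H}}\|\bar p-R_h\bar p\|_a\Big).
\end{equation}
The same is true with $\bar p_{h,\rho}$ in place of $R_h\bar p$.
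\end{theorem}
\begin{proof}
The last statement holds because $R_h\bar p$ is the best approximation of
$\bar p$ in $V_h$. To prove \eqref{eq:Random} we may assume
$\eta_h>H/\sqrt{\alpha\nu}$. In this proof $(\cdot,\cdot)$ and $\|\cdot\|$
refer to $\LT$.

The operator $\cE=G-R_hG$ is compact on $\LT$ and satisfies
$(\cE g,g')=a(\cE g,\cE g')$. Its largest eigenvalue is therefore
$\eta_h^2$, and a corresponding eigenfunction $\psi$ with $\|\psi\|=1$
satisfies
\begin{equation}\label{eq:psi}
 \|\psi\|_a=\eta_h^{-1}\qquad\text{and}\qquad
 \|\cE g\|_a\geq\eta_h|(g,\psi)|\quad\forall\,g\in\LT.
\end{equation}
Let $\psi_H$ be the elementwise mean of $\psi$ on $\cT_H$. The Poincar\'e
constant of a convex set is at most its diameter divided by $\pi$
(cf.\ \cite{Beb}). Hence
$\|\psi-\psi_H\|^2\leq H^2/(\pi^2\alpha\eta_h^2)\leq\nu/2$ and
\begin{equation}\label{eq:psiH}
 \|\psi_H\|\geq\|\psi_H\|^2\geq1-\nu/2.
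\end{equation}

For $X\in\R^{\cT_H}$ let $w(X)=y_d-Gf+\sum_TX_T\mathbf 1_T$, let $\bar u(X)$
be the corresponding optimal control, and let
$F(X)=(w(X)-S\bar u(X),\psi)$. By \eqref{eq:KKT} and \eqref{eq:psi},
\begin{equation}\label{eq:F}
 \|\bar p-R_h\bar p\|_a\geq\eta_h|F(X)|.
\end{equation}
Let $\mathbf e\in\R^{\cT_H}$ be the vector of the values of $\psi_H$,
normalized to Euclidean length one. For $t>0$ the function
$v=w(X+t\mathbf e)-w(X)$ is a positive multiple of $\psi_H$, and
$\|v\|\geq t\sqrt{m_H}$. Lemma~\ref{lem:Contraction} and \eqref{eq:psiH}
give
\begin{equation*}
 F(X+t\mathbf e)-F(X)\geq\|v\|\|\psi_H\|-(1-\nu)\|v\|
 \geq\tfrac12\nu\sqrt{m_H}\,t.
\end{equation*}
For $s>0$, the set $\{X:\,\eta_h|F(X)|\leq s\}$ therefore meets every line
parallel to $\mathbf e$ in a set of length at most
$4s/(\eta_h\nu\sqrt{m_H})$.

The joint density $P$ of the $X_T$ is a compactly supported $C^1$ function.
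Its maximum on such a line is at most half of the integral of
$|\partial_{\mathbf e}P|$ over the line. The random variables
$\pi\tan(\pi X_T/2)$ are independent with mean zero and variance $\pi^2$, so
\begin{equation*}
 \int|\partial_{\mathbf e}P|\,dX
 =\mathbb E\Big|\sum_T\mathbf e_T\,\pi\tan(\pi X_T/2)\Big|\leq\pi.
\end{equation*}
Integrating over the lines and using \eqref{eq:F}, we find
\begin{equation*}
 \mathbb P\big(\|\bar p-R_h\bar p\|_a\leq s\big)
 \leq\frac{2\pi s}{\eta_h\nu\sqrt{m_H}}.
\end{equation*}
It remains to choose $s$ so that the right-hand side equals $\delta$.
\end{proof}

\begin{remark}\label{rem:Test}\rm
Suppose we accept $\cT_h$ when
\begin{equation}\label{eq:Test}
 \|\bar p-\bar p_{h,\rho}\|_a\leq\frac{\delta}{2\pi}
 \sqrt{\nu m_H/\alpha}\;H.
\end{equation}
For a quasi-uniform $\cT_H$ this threshold is of order $\delta H^{1+d/2}$.
A mesh with $\eta_h>H/\sqrt{\alpha\nu}$ is accepted with probability at most
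$\delta$. For every other mesh the multiscale error is $O(H+\rho^{1/2})$ for
all data, by Remark~\ref{rem:MS}.

One may also go through a prescribed nested sequence of meshes with $h\to0$,
using a single draw, until \eqref{eq:Test} holds. The probability of a wrong
acceptance is still at most $\delta$. Indeed the Ritz errors decrease under
refinement, so it suffices to apply \eqref{eq:Random} to the finest mesh with
$\eta_h>H/\sqrt{\alpha\nu}$.
\end{remark}

\subsection{Optimality of the Threshold}
The next result uses a radial coefficient of the kind introduced by Meyers
\cite{Meyers}.

\begin{theorem}\label{thm:Sharp}
Let $\beta/\alpha>2d/(d-1)$ and $M>0$. There exist $A\in\cM$ and, for every
sufficiently small $r>0$, a graded mesh $\cT_h$ with $cr\leq h\leq Cr$ and
shape regularity independent of $r$, such that
\begin{equation*}
 e_{h,\rho}(D)\leq Ch^{1+d/2}\leq C\eta_h^{1+d/2}
\end{equation*}
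whenever $\rho\leq h^{d+2}$ and
$|D|+\|f\|_{L_\infty(\O)}+\|y_d\|_{L_\infty(\O)}\leq M$.
\end{theorem}
\begin{proof}
We may assume $0\in\O$. With $\hat x=x/|x|$, let
$A=\alpha\hat x\hat x^t+\beta(I-\hat x\hat x^t)$. Write $B_R=B_R(0)$ and
$J(\zeta,R)=(\int_{B_R}A\nabla\zeta\cdot\nabla\zeta\,dx)^{1/2}$.
A solution of $\nabla\cdot(A\nabla w)=0$ in $B_R$ has an expansion in the
functions $|x|^{\lambda_n}Y_n(\hat x)$, where $Y_n$ is a spherical harmonic
of degree $n$ and $\lambda_n\geq0$ solves
\begin{equation*}
 \lambda_n(\lambda_n+d-2)=(\beta/\alpha)\,n(n+d-2).
\end{equation*}
The terms are orthogonal in energy on every concentric ball, so
$J(w,R/2)\leq2^{1-d/2-\lambda_1}J(w,R)$. Our assumption on $\beta/\alpha$
says that $\lambda_1>2$.

Let $\zeta$ be $\bar y$ or $\bar p$. Both functions are bounded by $C$ on a
fixed ball $B_{R_0}$ (cf.\ \cite[Theorem~8.17]{GT}), and hence so is
$\nabla\cdot(A\nabla\zeta)$. For $R\leq R_0$, let $w$ be the homogeneous
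solution in $B_R$ with the boundary values of $\zeta$. Then
$J(w,R)\leq J(\zeta,R)$ and $J(\zeta-w,R)\leq CR^{1+d/2}$. Thus
$j(R)=R^{-1-d/2}J(\zeta,R)$ satisfies $j(R/2)\leq2^{2-\lambda_1}j(R)+C$, and
iteration yields
\begin{equation}\label{eq:Shield}
 \|\nabla\zeta\|_{L_2(B_R)}\leq CR^{1+d/2}\qquad\forall\,R\leq R_0.
\end{equation}

For $0<s<r$, repeated bisection (cf.\ \cite{St}) produces a uniformly shape
regular mesh in which the diameter of each $T$ is comparable to
$s+\dist(T,\O\setminus B_r)$. Its mesh size is comparable to $r$. Consider
the $H^1$ error of the Scott-Zhang interpolant \cite{SZ} of $\zeta$. On the
elements that meet $B_r$ it is at most
$C\|\nabla\zeta\|_{L_2(B_{Cr})}\leq Cr^{1+d/2}$ by \eqref{eq:Shield}.
The other elements have diameters at most $Cs$. By stability and density, the
error on their union tends to zero with $s$, uniformly on compact subsets of
$\HOne$. The functions $\zeta$ lie in such a subset because $G$ and $S$ are
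compact. For small $s$ the theorem now follows from \eqref{eq:BS} and
Lemma~\ref{lem:Worst}.
\end{proof}

Consequently, if a threshold $\tau(H)\to0$ satisfies
$\tau(H)/H^{1+d/2}\to\infty$, then there are meshes with $\eta_h/H\to\infty$
that meet this threshold for all uniformly bounded data sets at once.

\section{Calibration by Polynomial Sources}\label{sec:Poly}
Let $k=2d-1$, let $P_k$ be the space of polynomials of degree at most $k$,
and let $q_1,\ldots,q_m$ be its monomial basis. Thus $m=10$ for $d=2$ and
$m=56$ for $d=3$.

\begin{theorem}\label{thm:Poly}
There exists $\theta>0$, depending only on $\O$, $\kappa$, $\alpha$ and
$\beta$, with the following property. If $D_j$ is a data set with the source
$q_j$ and $|D_j|\leq M$ for $1\leq j\leq m$, then
\begin{equation*}
 \eta_h\leq C\max_{1\leq j\leq m}\epsilon_{h,\rho}(D_j)^\theta
\end{equation*}
for all $A\in\cM$ and all shape regular meshes $\cT_h$ and $\cT_\rho$.
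\end{theorem}

The Neumann data of the optimal states are unknown and depend on $A$. We
therefore prove a result that involves no boundary condition. By
Lemma~\ref{lem:Energy} it implies Theorem~\ref{thm:Poly} with
$\theta=\theta_0/3$. We write $Lv=-\nabla\cdot(A\nabla v)+\kappa v$, in the
sense of distributions.

\begin{theorem}\label{thm:PDE}
There exists $\theta_0>0$, depending only on $\O$, $\kappa$, $\alpha$ and
$\beta$, with the following property. If $A\in\cM$, $Ly_j=q_j$ in $\O$ and
$\|y_j\|_\HOne\leq M$ for $1\leq j\leq m$, then
\begin{equation*}
 \eta_h\leq C\max_{1\leq j\leq m}\|y_j-R_hy_j\|_a^{\theta_0}.
\end{equation*}
\end{theorem}

The proof compares the two integers
\begin{equation*}
 \ell_0=\sum_{j=1}^m(1+\deg q_j)\qquad\text{and}\qquad
 \ell_1=\sum_{j=1}^9\Big[m-\binom{j+d-1}{d-1}\Big].
\end{equation*}
We have $(\ell_0,\ell_1)=(30,36)$ for $d=2$ and $(\ell_0,\ell_1)=(266,285)$
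for $d=3$, so that
\begin{equation}\label{eq:Gap}
 \ell_1\geq\ell_0+2.
\end{equation}
On a cube of side $r$, the sources keep a Gram determinant of the $y_j$ above
$cr^{2\ell_0}$. Where the gradients miss a direction, such a determinant
decays almost like $r^{2\ell_1}$. A direction can therefore be missed only
on a fraction of the scales. On the other scales the $y_j$ improve the local
approximation of every solution.

\subsection{Solutions Whose Gradients Do Not Span}
For a ball or a cube $U$ we denote its radius or side length by $r_U$ and
the mean over $U$ by $\fint_U$. Let
\begin{equation*}
 \langle v,w\rangle_U=\fint_U\big[A\nabla v\cdot\nabla w
 +r_U^2\,\nabla\cdot(A\nabla v)\,\nabla\cdot(A\nabla w)\big]dx.
\end{equation*}
This form is invariant under the scaling $v\mapsto r^{-1}v(x_0+r\,\cdot)$,
$A\mapsto A(x_0+r\,\cdot)$.

\begin{lemma}\label{lem:Degenerate}
Let $A\in\cM$ on an open set $U_0$, and let $v_1,\ldots,v_{m-1}\in H^1(U_0)$
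satisfy $\nabla\cdot(A\nabla v_i)\in P_k$. Let $Z$ be the set of points where
the vectors $\nabla v_i$ do not span $\R^d$, and let
$\cG(U)=\det(\langle v_i,v_j\rangle_U)$. Then for almost every $x\in Z$
\begin{equation*}
 \cG(B_r(x))=O(r^{2\ell_1-1})\qquad\text{as $r\to0$}.
\end{equation*}
\end{lemma}
\begin{proof}
Assume first that $A$ is constant, $Z=U_0=B_1(0)$ and
$\langle v_i,v_i\rangle_{U_0}\leq1$. We claim that
\begin{equation}\label{eq:Smooth}
 \cG(B_\tau(0))\leq C_1\tau^{2\ell_1}\qquad\forall\,\tau\in(0,1/2],
\end{equation}
where $C_1$ depends only on $d$, $\alpha$ and $\beta$. The $v_i$ are smooth,
and their derivatives of orders $1$ to $10$ are bounded on $B_{1/2}(0)$ in
terms of these quantities.

For $1\leq j\leq9$ let $J_j(x)$ be the matrix of the derivatives
$\partial^\mu v_i(x)$ with $1\leq|\mu|\leq j$. On a dense open set the rank
$s\leq d-1$ of $J_1$ is locally constant. Near a point $x$ of that set, all
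the $v_i$ are smooth functions of $s$ of them, say $w=(w_1,\ldots,w_s)$, by
the constant rank theorem. Up to order $j$ at $x$, each $v_i-v_i(x)$ is then
a linear combination of the products $(w-w(x))^\mu$ with $1\leq|\mu|\leq j$.
Hence the rank of $J_j(x)$ is at most $\binom{j+d-1}{d-1}-1$. By continuity
of the minors this bound also holds at $x=0$. The nested spaces
\begin{equation*}
 N_j=\Big\{c\in\R^{m-1}:\,\sum_ic_i\,\partial^\mu v_i(0)=0
 \ \text{for $1\leq|\mu|\leq j$}\Big\},\qquad N_0=\R^{m-1},
\end{equation*}
therefore satisfy $\sum_{j=1}^9\dim N_j\geq\ell_1$. For a unit vector
$c\in N_j$ and $v=\sum_ic_iv_i$, Taylor's theorem gives
$\langle v,v\rangle_{B_\tau(0)}\leq C\tau^{2j}$. Hadamard's inequality, in
an orthonormal basis of $\R^{m-1}$ adapted to the $N_j$, yields
\eqref{eq:Smooth}.

In the general case let $x$ be a density point of $Z$ and a Lebesgue point
of $A$, and write $B_r=B_r(x)$. If $\cG(B_r)=0$ for some $r$, then the same
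is true for all smaller radii and we are done. Otherwise let $r_l\to0$.
We replace the $v_i$ by linear combinations that are orthonormal for
$\langle\cdot,\cdot\rangle_{B_{r_l}}$, scale them to the unit ball and
subtract their means. The resulting functions $v_i^l$ are bounded in $H^1$,
and the polynomials $g_i^l=\nabla\cdot(A_l\nabla v_i^l)$ are bounded, where
$A_l=A(x+r_l\,\cdot)$. Along a subsequence $A_l\to A(x)$ almost everywhere,
$g_i^l\to g_i^\infty$, and $v_i^l\to v_i^\infty$ weakly in $H^1$ and
strongly in $L_2$. Then $\nabla\cdot(A(x)\nabla v_i^\infty)=g_i^\infty$ and
\begin{equation*}
 \nabla\cdot\big(A_l\nabla(v_i^l-v_i^\infty)\big)
 =g_i^l-g_i^\infty+\nabla\cdot\big((A(x)-A_l)\nabla v_i^\infty\big).
\end{equation*}
By Caccioppoli's inequality, the gradients converge strongly in $L_2$ on
compact subsets. Since $x$ is a density point of $Z$, all $d\times d$ minors
of $(\nabla v_i^\infty)$ vanish. So \eqref{eq:Smooth} applies to the
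$v_i^\infty$, and
\begin{equation*}
 \limsup_{r\to0}\,\cG(B_{\tau r})/\cG(B_r)\leq C_1\tau^{2\ell_1}.
\end{equation*}
Fix $\tau\leq1/2$ with $C_1\tau<1$. Then
$\cG(B_{\tau r})\leq\tau^{2\ell_1-1}\cG(B_r)$ for all small $r$. We conclude
by iteration, using $\cG(B_s)\leq C\cG(B_r)$ for $\tau r\leq s\leq r$.
\end{proof}

\subsection{Decay of the Local Approximation Error}
Let $y_1,\ldots,y_m$ be as in Theorem~\ref{thm:PDE}, let $Y$ be their span,
and let $z\in\HOne$ satisfy $Lz\in\LT$. All cubes are open and parallel to
the axes. For a cube $K\subset\O$ with $r_K\leq1$ we define
\begin{gather*}
 [v,w]_K=\fint_K\big[A\nabla v\cdot\nabla w+r_K^2(vw+Lv\,Lw)\big]dx,\\
 E(K)=\min_{v\in Y}\,[z-v,z-v]_K,\qquad
 \Delta(K)=r_K^{-2\ell_0}\det\big([y_i,y_j]_K\big).
\end{gather*}
Let $\cK_n(K)$ be the set of the $2^{dn}$ dyadic subcubes of $K$ with side
$2^{-n}r_K$, and let $\Lambda=2\ell_0+dm$.

The matrix $([y_i,y_j]_K)$ dominates $(r_K^2\fint_Kq_iq_j\,dx)$. The
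determinant of the latter is a fixed positive multiple of $r_K^{2\ell_0}$,
because translations act on $P_k$ with determinant one. Also
$[y_j,y_j]_K\leq Cr_K^{-d}$. Hence
\begin{equation}\label{eq:DeltaBounds}
 c\leq\Delta(K)\leq Cr_K^{-\Lambda}.
\end{equation}
The average of $[v,v]_{K'}$ over $K'\in\cK_n(K)$ is at most $[v,v]_K$.
Therefore
\begin{equation}\label{eq:Super}
 2^{-dn}\sum_{K'\in\cK_n(K)}E(K')\leq E(K),\qquad
 \Delta(K')\leq2^{\Lambda n}\Delta(K)\quad\forall\,K'\in\cK_n(K).
\end{equation}

We will use the compactness theorem of $H$-convergence
(cf.\ \cite{MT} and \cite[Chapter~5]{JKO}). Every sequence in $\cM$ on a
cube $\hat K$ has a subsequence $A_l$ and a limit $A_\infty\in\cM$ with the
following property. If $w_l\to w$ weakly in $H^1(\hat K)$ and
$\nabla\cdot(A_l\nabla w_l)$ converges in $H^{-1}(\hat K)$, then
$A_l\nabla w_l\to A_\infty\nabla w$ weakly in $L_2$, and
$A_l\nabla w_l\cdot\nabla w_l\to A_\infty\nabla w\cdot\nabla w$ as
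distributions. These densities are nonnegative and the limit is integrable,
so
\begin{equation}\label{eq:HEnergy}
 \int_UA_l\nabla w_l\cdot\nabla w_l\,dx\longrightarrow
 \int_UA_\infty\nabla w\cdot\nabla w\,dx
 \quad\text{for all cubes $U$ with $\bar U\subset\hat K$}.
\end{equation}

\begin{lemma}\label{lem:Step}
For each $\varepsilon\in(0,1)$ there is an integer $n_0$, depending only on
$\varepsilon$, $d$, $\alpha$, $\beta$ and $\|\kappa\|_{L_\infty(\O)}$, with
the following property. If $K\subset\O$ and $r_K\leq1/n_0$, then for some
$n\in\{1,\ldots,n_0\}$ all but a fraction $\varepsilon^2$ of the cubes
$K'\in\cK_n(K)$ satisfy
\begin{equation}\label{eq:Alternative}
 E(K')\leq\varepsilon^2E(K)\qquad\text{or}\qquad
 \Delta(K')\leq2^{-n}\Delta(K).
\end{equation}
\end{lemma}
\begin{proof}
Otherwise there are, for every $l$, coefficients, a space $Y$, a function
$z$ and a cube $K$ with $r=r_K\leq1/l$ for which the conclusion fails for
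all $n\leq l$. We suppress the index $l$. By \eqref{eq:Super} we have
$E(K)>0$. After subtracting an element of $Y$ from $z$ and normalizing, we
may assume $[z,z]_K=E(K)=1$. Choose a $[\cdot,\cdot]_K$-orthonormal basis
$v_1,\ldots,v_m$ of $Y$ whose first $m-1$ members have mean zero on $K$.

We scale $K$ to the unit cube $\hat K$ by $\hat v=r^{-1}v(x_0+r\,\cdot)$ and
put $\hat L=-\nabla\cdot(\hat A\nabla)+r^2\hat\kappa$, where $\hat A$ and
$\hat\kappa$ are the transported coefficients. If $K'\in\cK_n(K)$
corresponds to $U\in\cK_n(\hat K)$, then
\begin{equation}\label{eq:Scaled}
 [v,v]_{K'}=\fint_U\big[\hat A\nabla\hat v\cdot\nabla\hat v
 +4^{-n}\big((r^2\hat v)^2+(\hat L\hat v)^2\big)\big]dx.
\end{equation}
For $i<m$ the $\hat v_i$ are bounded in $H^1(\hat K)$, so
$r^2\hat v_i\to0$, and the $\hat L\hat v_i$ are bounded in $P_k$.
Furthermore $\nabla\hat z$ and $\nabla\cdot(\hat A\nabla\hat z)$ are bounded
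in $L_2$. We pass to a subsequence along which $\hat A$ has an $H$-limit
$A_\infty$, $\nabla\cdot(\hat A\nabla\hat z)$ converges in $H^{-1}$, and
\begin{equation*}
 \hat v_i\rightharpoonup v_i^\infty,\quad
 \hat z-\fint_{\hat K}\hat z\,dx\rightharpoonup z^\infty
 \quad\text{in $H^1(\hat K)$},\qquad
 \hat L\hat v_i\to g_i\quad\text{in $P_k$}\qquad(i<m).
\end{equation*}
Then $-\nabla\cdot(A_\infty\nabla v_i^\infty)=g_i$. Let $Z$ and $\cG$ be
defined by $A_\infty$ and the $v_i^\infty$ as in Lemma~\ref{lem:Degenerate}.

Call $U\in\cK_n(\hat K)$ {\em regular} if $\bar U\subset\hat K$ and either
\begin{equation}\label{eq:TypeA}
 \cG(U)<2^{-(2\ell_0+2)n},
\end{equation}
or there is a $c\in\R^{m-1}$ for which $w=z^\infty-\sum_ic_iv_i^\infty$
satisfies
\begin{equation}\label{eq:TypeB}
 \fint_U\Big[A_\infty\nabla w\cdot\nabla w
 +2\cdot4^{-n}\Big(\sum_ic_ig_i\Big)^2\Big]dx<\frac{\varepsilon^2}2.
\end{equation}
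For almost every $x$, the cube of $\cK_n(\hat K)$ containing $x$ is regular
for all large $n$. For $x\in Z$ we obtain \eqref{eq:TypeA} from
Lemma~\ref{lem:Degenerate} and \eqref{eq:Gap}, since
$\cG(U)\leq C\cG(B_{\sqrt d\,2^{-n}}(x))$. For $x\notin Z$ we choose $c$ with
$\nabla w(x)=0$, and \eqref{eq:TypeB} follows if $x$ is an $L_2$ Lebesgue
point of $\nabla z^\infty$ and of all the $\nabla v_i^\infty$. We can
therefore fix $n$ such that $2^{-n}\leq\varepsilon^2/4$ and all but a
fraction $\varepsilon^2/2$ of the cubes are regular.

For each $l$, Chebyshev's inequality shows that all but a fraction
$2\cdot2^{-n}\leq\varepsilon^2/2$ of the cubes satisfy
\begin{equation}\label{eq:Cheb}
 [v_m,v_m]_{K'}\leq2^n\qquad\text{and}\qquad
 \fint_U\big[(r^2\hat z)^2+(\hat L\hat z)^2\big]dx\leq2^n.
\end{equation}
Let $l$ be large and consider a regular cube that satisfies
\eqref{eq:Cheb}. By \eqref{eq:HEnergy}, \eqref{eq:Scaled} and polarization,
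$\det([v_i,v_j]_{K'})_{i,j<m}$ converges to $\cG(U)$. In the case
\eqref{eq:TypeA}, Fischer's inequality thus gives
\begin{equation*}
 \frac{\Delta(K')}{\Delta(K)}
 \leq2^{2\ell_0n}\,[v_m,v_m]_{K'}\det\big([v_i,v_j]_{K'}\big)_{i,j<m}
 \leq2^{-n}.
\end{equation*}
In the case \eqref{eq:TypeB} we use $\sum_{i<m}c_iv_i$ in the definition of
$E(K')$. Then \eqref{eq:HEnergy}, \eqref{eq:Scaled} and \eqref{eq:Cheb} give
$E(K')\leq\varepsilon^2/2+2\cdot2^{-n}\leq\varepsilon^2$. There are only
finitely many cubes, so the conclusion of the lemma holds with this $n$ for
all large $l$. This is a contradiction.
\end{proof}

The lower bound in \eqref{eq:DeltaBounds} limits how often the second
alternative in \eqref{eq:Alternative} can occur. This gives an algebraic
rate.

\begin{lemma}\label{lem:Decay}
There exist $t>0$ and $n_0$, depending only on $d$, $\alpha$, $\beta$ and
$\|\kappa\|_{L_\infty(\O)}$, such that
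\begin{equation*}
 \sum_{K'\in\cK_N(K)}|K'|\,E(K')^{1/2}
 \leq C\,2^{-tN/2}\,r_K^{-t\Lambda}\,|K|\,E(K)^{1/2}
\end{equation*}
for all $N\geq0$ and all cubes $K\subset\O$ with $r_K\leq1/n_0$.
\end{lemma}
\begin{proof}
Take $\varepsilon=1/(4\Lambda+4)$ in Lemma~\ref{lem:Step}, and put
\begin{equation*}
 t=\frac1{(\Lambda+1)n_0},\qquad
 \Psi(K)=E(K)^{1/2}\Delta(K)^t\,r_K^{-t/2}.
\end{equation*}
We claim that, for the integer $n=n(K)$ of that lemma,
\begin{equation}\label{eq:Lyapunov}
 \sum_{K'\in\cK_n(K)}|K'|\,\Psi(K')\leq|K|\,\Psi(K).
\end{equation}
We may assume $E(K)>0$. Let $s_0=2^{-nt/2}$ and $s_1=2^{(\Lambda+1/2)nt}$.
In passing from $K$ to $K'$, the factor $\Delta^tr^{-t/2}$ is multiplied by
at most $s_1$, by \eqref{eq:Super}. It is multiplied by at most $s_0$ if the
second alternative in \eqref{eq:Alternative} holds.

Let $\lambda$ be the fraction of the cubes that satisfy the first
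alternative. By \eqref{eq:Super} and the Cauchy-Schwarz inequality, any
fraction $\lambda'$ of the cubes contributes at most $\sqrt{\lambda'}$ to
the average of $(E(K')/E(K))^{1/2}$. We apply this to the cubes that violate
the first alternative and to those that violate both. The average of
$\Psi(K')/\Psi(K)$ is then at most
\begin{equation*}
 s_1\varepsilon\lambda+s_0\sqrt{1-\lambda}+(s_1-s_0)\varepsilon
 \leq s_0+(s_1-s_0)\varepsilon+\lambda(s_1\varepsilon-s_0/2).
\end{equation*}
The choice of $t$ gives $s_1\leq2s_0\leq2$, so the last term is not
positive. By Bernoulli's inequality,
\begin{equation*}
 s_1-s_0=s_1(1-s_0^{2\Lambda+2})\leq(4\Lambda+4)(1-s_0).
\end{equation*}
Hence the average is at most $1$, which is \eqref{eq:Lyapunov}.

Starting from $K$, we keep replacing each cube $P$ of generation at most
$N-n_0$ by the cubes in $\cK_{n(P)}(P)$. This ends with a partition of $K$
into dyadic cubes $P$ whose generations lie in $(N-n_0,N]$, and
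$\sum_P|P|\Psi(P)\leq|K|\Psi(K)$ by \eqref{eq:Lyapunov}. In view of
\eqref{eq:DeltaBounds}, the sum $\sum_P|P|E(P)^{1/2}$ obeys the asserted
bound. By \eqref{eq:Super} and the Cauchy-Schwarz inequality, this sum does
not increase when the partition is refined to $\cK_N(K)$.
\end{proof}

\subsection{From Local Approximation to the Finite Element Error}
We use Meyers' estimate \cite{Meyers} in the version for Lipschitz domains
and Neumann conditions due to Gr\"oger \cite{Groeger}. There is a $p_*>2$,
depending only on $\O$, $\alpha$ and $\beta$, such that
\begin{equation}\label{eq:Meyers}
 \|Gg\|_{W^{1,p_*}(\O)}\leq C\|g\|_\LT\qquad\forall\,g\in\LT.
\end{equation}
Let $N_*=d+k+3$. By scaling, every cube $K\subset\O$ satisfies
\begin{equation}\label{eq:PolyLower}
 |b|^2\leq Cr_K^{-2k}\fint_K\Big(\sum_jb_jq_j\Big)^2dx
 \qquad\forall\,b\in\R^m.
\end{equation}

\begin{lemma}\label{lem:Global}
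There exists $\sigma>0$, depending only on $\O$, $\kappa$, $\alpha$ and
$\beta$, with the following property. If $z=Gg$, $\|g\|_\LT\leq1$ and
$0<r\leq1$, then there are smooth functions $c_0,\ldots,c_m$ such that
\begin{equation*}
 \|c_j\|_{W^{2,\infty}(\O)}\leq Cr^{-N_*}\qquad\text{and}\qquad
 \Big\|z-c_0-\sum_{j=1}^mc_jy_j\Big\|_\HOne\leq Cr^\sigma.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $r$ is small, since otherwise we can take all $c_j=0$.
Extend $z$ boundedly to $W^{1,p_*}(\R^d)$. Choose $N$ so that $R=2^Nr$
satisfies
\begin{equation*}
 r^{1/(4\Lambda+2)}\leq R<2r^{1/(4\Lambda+2)}.
\end{equation*}
Then $R\leq1/n_0$ and $2^{-tN/2}R^{-t\Lambda}\leq r^{t/4}$.

The cubes of side $r$ with centers in $(r/2)\mathbb Z^d$ form $2^d$ tilings
of $\R^d$. We group each tiling into blocks of side $R$ and denote by $K_i$
the small cubes that meet $\O$. The sum of $|K|E(K)^{1/2}$ over the blocks
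$K\subset\O$ is at most $C$, because $E(K)\leq[z,z]_K$. By
Lemma~\ref{lem:Decay}, the sum of $|K_i|E(K_i)^{1/2}$ over the small cubes
in these blocks is at most $Cr^{t/4}$. Call $K_i$ {\em good} if it lies in
such a block and $E(K_i)^{1/2}\leq r^{t/8}$. Any other block that meets $\O$
also meets $\G$. Hence the cubes that are not good have total volume at most
$C(R+r^{t/8})$.

For a good cube let $v_i=\sum_{j=1}^mc_{ij}y_j$ be the minimizer in the
definition of $E(K_i)$. Since
$[v_i,v_i]_{K_i}\leq[z,z]_{K_i}\leq Cr^{-d}$, we obtain
$|c_{ij}|\leq Cr^{-d/2-k-1}$ from \eqref{eq:PolyLower}. For the other cubes
let $v_i=0$ and $c_{ij}=0$ for $j\geq1$. In both cases let $c_{i0}$ be the
mean of $z-v_i$ on $K_i$, so that $|c_{i0}|\leq Cr^{-d-k-1}$.

Take smooth functions $\varphi_i$ supported in $K_i$ with
$\sum_i\varphi_i=1$ on $\O$ and $|\partial^\mu\varphi_i|\leq Cr^{-|\mu|}$
for $|\mu|\leq2$. The functions $c_j=\sum_ic_{ij}\varphi_i$ satisfy the first
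estimate. The function to be estimated in the second is
$\sum_i\varphi_i(z-v_i-c_{i0})$. By the Poincar\'e inequality and the
bounded overlap of the cubes, the square of its norm is at most
\begin{equation*}
 C\sum_i\|\nabla(z-v_i)\|_{L_2(K_i)}^2
 \leq Cr^{t/4}+C(R+r^{t/8})^{1-2/p_*}.
\end{equation*}
Here we used H\"older's inequality and \eqref{eq:Meyers} for the cubes that
are not good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PDE}]
Let $\epsilon=\max_j\|y_j-R_hy_j\|_a$. Since $\eta_h\leq C$, we may assume
$\epsilon\leq1$.

We first bound $h$. Let $T\in\cT_h$ have diameter $h$. Since $m>d+1$, there
is a unit vector $b\in\R^m$ with $\sum_jb_jR_hy_j=0$ on $T$. Then
$v=\sum_jb_jy_j$ satisfies $\|v\|_{H^1(T)}\leq C\epsilon$. With $q=Lv$ and
the bubble function $b_T$ from the proof of Lemma~\ref{lem:Worst},
\begin{equation*}
 \|q\|_{L_2(T)}^2\leq C\int_Tb_Tq^2dx=Ca(v,b_Tq)
 \leq C\epsilon h^{-1}\|q\|_{L_2(T)}.
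\end{equation*}
The element $T$ contains a cube of side $ch$, so \eqref{eq:PolyLower} gives
$h^{k+1+d/2}\leq C\epsilon$. In particular $\epsilon>0$ and
\begin{equation}\label{eq:h}
 \epsilon+h\leq C\epsilon^{1/N_*}.
\end{equation}

Now let $z$ and $c_j$ be as in Lemma~\ref{lem:Global}, and let $z_h\in V_h$
be the nodal interpolant of $c_0+\sum_jc_jR_hy_j$. On each element $T$ the
function $R_hy_j$ is affine, and hence
\begin{equation*}
 |c_jR_hy_j|_{H^2(T)}\leq Cr^{-N_*}\|R_hy_j\|_{H^1(T)}.
\end{equation*}
The standard interpolation estimate and \eqref{eq:h} then yield
\begin{equation*}
 \|z-z_h\|_a\leq Cr^\sigma+Cr^{-N_*}(\epsilon+h)
 \leq C\big(r^\sigma+r^{-N_*}\epsilon^{1/N_*}\big).
\end{equation*}
Choosing $r^{N_*+\sigma}=\epsilon^{1/N_*}$ proves the theorem with
$\theta_0=\sigma/(N_*(N_*+\sigma))$.
\end{proof}

\begin{remark}\label{rem:Contrast}\rm
The exponent in Theorem~\ref{thm:PDE} cannot be independent of the contrast.
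Take $d=2$, $\kappa=1$, $0\in\O$,
$A=\beta\hat x\hat x^t+\alpha(I-\hat x\hat x^t)$ and
$\lambda=\sqrt{\alpha/\beta}<1$. In polar coordinates,
\begin{equation*}
 \nabla\cdot\big(A\nabla(r^ne^{il\vartheta})\big)
 =\beta(n^2-\lambda^2l^2)\,r^{n-2}e^{il\vartheta}.
\end{equation*}
Every polynomial is a combination of terms $r^ne^{il\vartheta}$ with
$|l|\leq n$. For each of these, $Ly=r^ne^{il\vartheta}$ is solved by an
everywhere convergent series $e^{il\vartheta}\sum_{s\geq1}b_sr^{n+2s}$.
So we can take $y_j\in H^2(\O)$, and their Ritz errors are $O(h)$. On the
other hand, $r^\lambda\cos\vartheta$ times a radial cutoff function lies in
the range of $G$. By scaling, its approximation error on an element
containing the origin is at least $ch^\lambda$ if the mesh is quasi-uniform.
Hence $\theta_0\leq\sqrt{\alpha/\beta}$, and raising the degree $k$ does not
help.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
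A fine mesh can be calibrated for all data by one random control problem or
by a fixed list of control problems with polynomial sources. The random test
has explicit constants and an optimal threshold, but it can fail with a small
probability, and the meshes must be prescribed before the draw. The
deterministic test applies to all coefficients and all shape regular meshes
simultaneously, including meshes adapted to the test problems. Both tests
are stated in terms of the true errors of the test problems. In a computation
these would have to be bounded by an a posteriori estimator, which we have
not discussed.

We do not claim that the numbers $10$ and $56$ are minimal.
Theorem~\ref{thm:One} only shows that at least two fixed problems are needed
on convex domains in three dimensions, and we do not know whether one well
chosen problem can suffice in two dimensions. We also do not know whether
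some finite list with nonpolynomial data gives an exponent that is
independent of the contrast.

\begin{thebibliography}{99}
\bibitem{ABD} G.S. Alberti, G. Bal and M. Di Cristo, Critical points for
elliptic equations with prescribed boundary conditions,
{\em Arch. Ration. Mech. Anal.} 226 (2017), 117--141.
\bibitem{AL} M. Avellaneda and F.-H. Lin, Compactness methods in the theory
of homogenization, {\em Comm. Pure Appl. Math.} 40 (1987), 803--847.
\bibitem{BL} I. Babu\v{s}ka and R. Lipton, Optimal local approximation
spaces for generalized finite element methods with application to multiscale
problems, {\em Multiscale Model. Simul.} 9 (2011), 373--406.
\bibitem{BO} I. Babu\v{s}ka and J.E. Osborn, Can a finite element method
perform arbitrarily badly?, {\em Math. Comp.} 69 (2000), 443--462.
\bibitem{Beb} M. Bebendorf, A note on the Poincar\'e inequality for convex
domains, {\em Z. Anal. Anwendungen} 22 (2003), 751--756.
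\bibitem{BeO} L. Berlyand and H. Owhadi, Flux norm approach to finite
dimensional homogenization approximations with non-separated scales and high
contrast, {\em Arch. Ration. Mech. Anal.} 198 (2010), 677--721.
\bibitem{BS} S.C. Brenner and L.-Y. Sung, A new error analysis for finite
element methods for elliptic Neumann boundary control problems with pointwise
control constraints, arXiv preprint, November 2024.
\bibitem{BuS} A. Buhr and K. Smetana, Randomized local model order
reduction, {\em SIAM J. Sci. Comput.} 40 (2018), A2120--A2151.
\bibitem{Dixon} J.D. Dixon, Estimating extremal eigenvalues and condition
numbers of matrices, {\em SIAM J. Numer. Anal.} 20 (1983), 812--814.
\bibitem{EH} Y. Efendiev and T.Y. Hou, {\em Multiscale Finite Element
Methods}, Springer, New York, 2009.
\bibitem{GT} D. Gilbarg and N.S. Trudinger, {\em Elliptic Partial
Differential Equations of Second Order}, Springer, Berlin, 2001.
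\bibitem{Groeger} K. Gr\"oger, A $W^{1,p}$-estimate for solutions to mixed
boundary value problems for second order elliptic differential equations,
{\em Math. Ann.} 283 (1989), 679--687.
\bibitem{HM} P. Henning and A. M{\aa}lqvist, Localized orthogonal
decomposition techniques for boundary value problems,
{\em SIAM J. Sci. Comput.} 36 (2014), A1609--A1634.
\bibitem{JKO} V.V. Jikov, S.M. Kozlov and O.A. Oleinik, {\em Homogenization
of Differential Operators and Integral Functionals}, Springer, Berlin, 1994.
\bibitem{Li} P. Li, Harmonic sections of polynomial growth,
{\em Math. Res. Lett.} 4 (1997), 35--44.
\bibitem{LO} X. Liu and S. Oishi, Verified eigenvalue evaluation for the
Laplacian over polygonal domains of arbitrary shape,
{\em SIAM J. Numer. Anal.} 51 (2013), 1634--1654.
\bibitem{MB} J.M. Melenk and I. Babu\v{s}ka, The partition of unity finite
element method: basic theory and applications,
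{\em Comput. Methods Appl. Mech. Engrg.} 139 (1996), 289--314.
\bibitem{Meyers} N.G. Meyers, An $L^p$-estimate for the gradient of
solutions of second order elliptic divergence equations,
{\em Ann. Scuola Norm. Sup. Pisa} (3) 17 (1963), 189--206.
\bibitem{MT} F. Murat and L. Tartar, $H$-convergence, in {\em Topics in the
Mathematical Modelling of Composite Materials}, Birkh\"auser, Boston, 1997,
21--43.
\bibitem{OZ} H. Owhadi and L. Zhang, Metric-based upscaling,
{\em Comm. Pure Appl. Math.} 60 (2007), 675--723.
\bibitem{SW} A.H. Schatz and J. Wang, Some new error estimates for
Ritz-Galerkin methods with minimal regularity assumptions,
{\em Math. Comp.} 65 (1996), 19--27.
\bibitem{SZ} L.R. Scott and S. Zhang, Finite element interpolation of
nonsmooth functions satisfying boundary conditions,
{\em Math. Comp.} 54 (1990), 483--493.
\bibitem{St} R. Stevenson, The completion of locally refined simplicial
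partitions created by bisection, {\em Math. Comp.} 77 (2008), 227--241.
\bibitem{Tr} F. Tr\"oltzsch, {\em Optimal Control of Partial Differential
Equations}, American Mathematical Society, Providence, 2010.
\end{thebibliography}
\end{document}
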